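# BANDIT EXPLORATION IN STRONGLY MONOTONE GAMES CAN DESTROY MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who observe only their own losses usually estimate gradients by perturbing their actions on a small sphere. On average they then follow the gradients of a smoothed game. This paper asks when that game inherits strong monotonicity. For $N$ agents with $d$-dimensional actions and coupling constant $L$, the answer is a threshold on the monotonicity parameter. It equals $L\sqrt{N-1}$ for scalar actions and has order $L\min\{\sqrt N,N/\sqrt d\}$ in general. Below it, the smoothed game can have several Nash equilibria at arbitrarily small exploration radii, and we give a sharp bound on the distance between them. We then classify all symmetric one-point schemes in which agents explore independently. Score-function schemes always preserve monotonicity. Under every other scheme, agents who minimize one common strongly convex function can be made to follow any polynomial differential equation.

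## 1 Introduction

Many repeated economic interactions give an agent nothing more than the loss it has just incurred. The standard response, due to Flaxman et al. (2005), is to perturb the action on a sphere of radius $\delta$ and multiply the observed loss by the perturbation. This gives an unbiased gradient of a smoothed loss. Smoothing preserves convexity and strong convexity, so the theory of stochastic gradient descent applies.

Bravo et al. (2018) brought this method to strongly monotone games and proved a mean squared error of order $T^{-1/3}$. Drusvyatskiy et al. (2021) improved the rate to $T^{-1/2}$. They assume that the Jacobians of the gradients are $L_2$-Lipschitz and show that smoothing lowers the monotonicity parameter by at most $L_2N^{3/2}\delta$. Ba et al. (2021) reach the same rate, up to logarithms, with a barrier method. Tatarenko & Kamgarpour (2020) use Gaussian exploration, which preserves monotonicity but has unbounded support. Closest to our work, Anonymous (n.d.) drop the assumption on the Jacobians. They allow for the possibility that the smoothed game has several equilibria and bound the distance between them. However, they give no example in which this happens.

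In this paper, we ask what exploration does to monotonicity. For which games does it survive spherical exploration? What can happen when it is lost? Which other ways of exploring are safe?

Our main result answers the first question. The smoothed version of an $m$-strongly monotone game is strongly monotone whenever
$$m>L\min\{\sqrt{N-1},\,5(N-1)/\sqrt d\},$$
with no condition on $\delta$ or on the Jacobians. This threshold is exact for $d=1$ and is tight up to a universal constant for all $N$ and $d$. Next, we improve the bound of Anonymous (n.d.) on the distance between smoothed equilibria by a factor $\sqrt N(d+1)$ and show that the new bound is attained up to a constant.

Finally, we show that only score-function estimators are safe. Every other scheme can produce arbitrary polynomial dynamics in identical-interest games. This statement is modeled on Smale (1976), who embedded arbitrary dynamics in competitive systems; see Andrade et al. (2021) for matrix games. Cycles in strongly monotone games are known for best-response dynamics (arXiv:2612.39751). In our examples exact gradient play converges, and the cycles are caused by the estimator.

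Section 2 sets up the model. Section 3 gives the threshold, Section 4 studies the set of smoothed equilibria, and Section 5 classifies exploration schemes. Section 6 concludes, and the Appendix contains the longer proofs.

## 2 Problem Definition

Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^d$ containing the unit ball and incurs the loss $\mathcal C_i(x_i,x_{-i})$. Write $\mathcal X=\prod_i\mathcal X_i$, $F_i=\nabla_i\mathcal C_i$ and $F=(F_1,\dots,F_N)$.

**Assumption 1.** *Each $\mathcal C_i$ is $L_0$-Lipschitz on $\mathcal X$, and $|\mathcal C_i|\le U$.*

**Assumption 2.** *Each $F_i$ is $L_1$-Lipschitz in $x$ and $L$-Lipschitz in $x_{-i}$.*

Both assumptions are in force throughout. For $\mu\in\mathbb R$, call a map $G$ *$\mu$-monotone* if
$$\langle G(x)-G(x'),x-x'\rangle\ge\mu\|x-x'\|^2\quad\text{for all }x,x'.$$
The game is *$m$-strongly monotone* if $F$ is $m$-monotone with $m>0$. It then has a unique Nash equilibrium $x^*$ (Rosen, 1965). We call $L$ the coupling constant and put $\kappa=L_1/m$.

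Fix $\delta\in(0,1)$. Let $u_i$ be uniform on the unit sphere and $w_i$ uniform on the unit ball, independently across agents. Zeroth-order gradient descent draws fresh perturbations $u_t$ in each episode and updates
$$x_{i,t+1}=\mathcal P_{(1-\delta)\mathcal X_i}\Big(x_{i,t}-\frac{g_{i,t}}{mt}\Big),\qquad g_{i,t}=\frac d\delta\,\mathcal C_i(x_t+\delta u_t)\,u_{i,t},\tag{1}$$
where $\mathcal P$ is the Euclidean projection. By the divergence theorem, the conditional mean of $g_{i,t}$ is $F_i^\delta(x_t)$, where
$$F_i^\delta(x)=\mathbb E\,F_i(x_i+\delta w_i,\;x_{-i}+\delta u_{-i}).\tag{2}$$
The *smoothed game* is played on $(1-\delta)\mathcal X$ with losses $\mathbb E\,\mathcal C_i(x_i+\delta w_i,x_{-i}+\delta u_{-i})$. These are convex in $x_i$, with gradients $F_i^\delta$. Its set $\mathcal A^\delta$ of Nash equilibria therefore consists of the $x\in(1-\delta)\mathcal X$ with $\langle F^\delta(x),x'-x\rangle\ge0$ for all $x'\in(1-\delta)\mathcal X$.

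## 3 Monotonicity Survives Exploration Above a Threshold

### 3.1 Single-Agent Learning

**Lemma 1.** *If $F$ is $m$-monotone and $Z$ is a bounded random vector, then $x\mapsto\mathbb EF(x+Z)$ is $m$-monotone wherever it is defined.*

*Proof.* Apply the definition to $x+Z$ and $x'+Z$ and take expectations. □

For $N=1$, Lemma 1 applies to (2) with $Z=\delta w$, so nothing is lost.

### 3.2 Multi-Agent Games

For $N\ge2$, each agent averages over its own ball and over the spheres of the others. These $N$ distributions are mutually singular, and Lemma 1 no longer applies. Define
$$\lambda=\min\Big\{\sqrt{N-1},\ \frac{5(N-1)}{\sqrt d}\Big\}.$$

**Theorem 1.** *There is a universal constant $c>0$ such that the following hold for all $N\ge2$ and $d\ge1$.*

1. *For every $m$-strongly monotone game and every $\delta$, the map $F^\delta$ is $(m-\lambda L)$-monotone. In particular, $\mathcal A^\delta$ is a single point if $m>\lambda L$.*
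2. *Suppose that $0<m<c\lambda L$, or that $d=1$ and $0<m<\lambda L$. For every sufficiently small $\delta$ there is a $C^\infty$, $m$-strongly monotone game with coupling constant $L$ and $|\mathcal A^\delta|\ge3$. Its constants $L_0,L_1,U$ do not depend on $\delta$.*
3. *If $d=1$ and $0<m<\lambda L$, there is a single $m$-strongly monotone game with coupling constant $L$ for which $|\mathcal A^{2^{-j}}|\ge3$ for all large $j$.*

The proof is given in Appendix 7.2.

**Remark 1.** For scalar actions the threshold is $m=L\sqrt{N-1}$. This is also the value above which Anonymous (n.d., Theorem 4) prove convergence of the best response algorithm. Their argument uses only the strong convexity of each agent's own loss and the coupling constant. Theorem 1 shows that, in the worst case, monotonicity of the original game gives the smoothed game no better threshold than these two properties do.

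**Remark 2.** In high dimension the ball is concentrated near the sphere, so one might expect the problem to disappear. The threshold does fall, but only once $d$ exceeds the order of $N$. The reason is that many small differences between ball and sphere can be detected collectively by one Lipschitz function.

## 4 Sharp Bounds on the Equilibria of the Smoothed Game

We now allow any $m>0$. Let $\bar x$ be the equilibrium of the original game restricted to $(1-\delta)\mathcal X$. It equals $x^*$ whenever $x^*\in(1-\delta)\mathcal X$. Put
$$\Delta=\delta\sqrt N\Big(\sqrt\kappa+\frac{\kappa}{d+1}\Big).$$

**Theorem 2.** *Parts 1 and 2 below hold for every $m$-strongly monotone game.*

1. *The set $\mathcal A^\delta$ has diameter at most $2\sqrt N\kappa\delta/(d+1)$ and lies within distance $\Delta$ of $\bar x$.*
2. *For $T\ge2$, algorithm (1) satisfies $\mathbb E\|x_T-\bar x\|^2\le2\Delta^2+\dfrac{2Nd^2U^2}{m^2\delta^2T}$.*
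3. *For all $N\ge2$, $d\ge1$ and sufficiently small $\delta$, some game on a product of unit balls attains the diameter bound up to a universal constant.*

See Appendix 7.3 for the proof.

The earlier diameter bound was $2N\kappa\delta$ (Anonymous, n.d., Lemma 3). The earlier bound on the distance to $\bar x$ was $N\kappa\delta$ (Drusvyatskiy et al., 2021, proof of Lemma 4). If $x^*$ is interior and $T$ is large, optimizing $\delta$ in part 2 gives
$$\mathbb E\|x_T-x^*\|^2\le\frac{4NU\,(d\sqrt\kappa+\kappa)}{m\sqrt T}.$$
The exponent is that of Drusvyatskiy et al. (2021). The bound needs no assumption on the Jacobians and has a better dependence on $N$, $d$ and $\kappa$.

## 5 A Necessary and Sufficient Condition on the Exploration Scheme

A *scheme* is a random pair $(u,\psi)\in\mathbb R^d\times\mathbb R^d$ with the same law as $(-u,-\psi)$ and with
$$\|u\|\le1,\qquad \mathbb E\|\psi\|^2<\infty,\qquad \mathbb E[\psi u^\top]=I.$$
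The agents draw independent copies $(u_i,\psi_i)$ and use the estimates $\mathcal C_i(x+\delta u)\psi_i/\delta$. In this section $F_i^\delta(x)$ denotes the mean of this estimate. Spherical exploration is the case $\psi=du$. Random signs (Spall, 1997) and random coordinate directions are other examples.

Call the scheme a *score scheme* if
$$\mathbb E[h(u)\psi]=\mathbb E\nabla h(u)\quad\text{for all smooth }h.\tag{3}$$
By integration by parts, this holds for the likelihood-ratio estimator $\psi=-\nabla\log\varrho(u)$ of Williams (1992) when $u$ has a density $\varrho\in C^1(\mathbb R^d)$. For instance, $\varrho\propto(1-\|u\|^2)_+^2$ gives $\mathbb E\|\psi\|^2=2d(d+4)$, compared with $d^2$ for the sphere.

No scheme with bounded $\psi$ is a score scheme. Indeed, taking $h(u)=e^{\langle\xi,u\rangle}$ in (3) gives $\|\xi\|\le\operatorname{ess\,sup}\|\psi\|$ for every $\xi$.

Score schemes are safe for the same reason as Gaussian exploration.

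**Lemma 2.** *Under a score scheme, $F^\delta$ is $m$-monotone for every $m$-strongly monotone game and every $\delta$.*

*Proof.* Identity (3) extends to $C^1$ functions by approximation. Applying it conditionally on $u_{-i}$ gives $F^\delta(x)=\mathbb EF(x+\delta u)$. Now use Lemma 1. □

The next result gives a strong converse.

**Theorem 3.** *Fix a scheme that is not a score scheme, integers $k\ge1$ and $N\ge2k$, a number $m>0$, and a polynomial vector field $V:\mathbb R^k\to\mathbb R^k$. There are a linear isometry $Q:\mathbb R^k\to\mathbb R^{Nd}$ and a constant $C$ with the following property. For every sufficiently small $\delta$ there is a smooth function $P$, with $mI\preceq\nabla^2P\preceq(C/\delta)I$ on $\mathcal X$, such that the game $\mathcal C_1=\dots=\mathcal C_N=P$ satisfies*
$$F^\delta(Q\tau)=-QV(\tau),\qquad\langle F^\delta(x),y\rangle\ge\|y\|^2/\delta\tag{4}$$
*for all $x=Q\tau+y\in(1-\delta)\mathcal X$ with $y\perp\operatorname{ran}Q$. If $V$ is odd, $P$ can be chosen even.*

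The proof is given in Appendix 7.4. By (4), the mean dynamics $\dot x=-F^\delta(x)$ contract onto a subspace, on which they are exactly $\dot\tau=V(\tau)$. Taking $k=1$ and $V=0$ produces a segment of zeros of $F^\delta$. Together with Lemma 2, this gives the classification.

**Corollary 1.** *For any $N\ge2$, a scheme preserves strong monotonicity in all games if and only if it is a score scheme.*

The failure is also visible in the stochastic algorithm, even when smoothing does not move the equilibrium.

**Corollary 2.** *Let $N=4$ and use spherical exploration. For every sufficiently small $\delta$ there is a smooth, strongly monotone, identical-interest game with $\kappa=\mathcal O(1/\delta)$ in which $x^*$ is the only zero of $F^\delta$, and yet algorithm (1) satisfies*
$$\limsup_{t\to\infty}\|x_t-x^*\|\ge\tfrac14\quad\text{almost surely, from every starting point.}$$

See Appendix 7.5 for the proof.

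## 6 Conclusion

We determined when independent exploration keeps a strongly monotone game strongly monotone. For the sphere, the answer is a threshold in $m/L$. For the class of all strongly monotone games, the estimator must be a score function.

For $d\ge2$ we locate the threshold only up to a universal constant, and the classification covers symmetric schemes. The games in Theorem 3 have a condition number of order $1/\delta$. They are therefore consistent with convergence in a fixed game as $\delta\to0$, and Theorem 2 shows that Corollary 2 cannot hold with $\kappa=o(1/\delta)$.

## References

G. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

Anonymous. No-regret learning in strongly monotone games converges to a Nash equilibrium. Manuscript under double-blind review, n.d.

W. Ba, T. Lin, J. Zhang, and Z. Zhou. Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. arXiv:2112.02856, 2021.

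M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68, 1999.

M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave N-person games. *NeurIPS*, 2018.

*Continuous best-response dynamics in concave games.* arXiv:2612.39751, 2026.

D. Drusvyatskiy, M. Fazel, and L. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. arXiv:2111.09456, 2021.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18:698–712, 1990.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 33:520–534, 1965.

S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 3:5–7, 1976.

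J. C. Spall. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, 33:109–112, 1997.

T. Tatarenko and M. Kamgarpour. Bandit online learning of Nash equilibria in monotone games. arXiv:2009.04258, 2020.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

## 7 Appendix

### 7.1 Auxiliary Facts

Let $u$ and $w$ be uniform on the unit sphere and the unit ball of $\mathbb R^d$. Their covariances are $I/d$ and $I/(d+2)$. We couple them by $w=ru$, with $r$ independent of $u$. Then
$$\mathbb E(1-r)=\frac1{d+1},\qquad\mathbb E(1-r)^2=\frac2{(d+1)(d+2)}\le\min\Big\{\frac2{d^2},\frac1{3d}\Big\}.\tag{5}$$
For $h\in C^1$ and $v\in\mathbb R^d$, the divergence theorems on the ball and on the sphere give
$$\mathbb E\langle\nabla h(w),v\rangle=d\,\mathbb E[h(u)\langle u,v\rangle],\tag{6}$$
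$$\mathbb E\big\langle\nabla h(u),v-\langle u,v\rangle u\big\rangle=(d-1)\,\mathbb E[h(u)\langle u,v\rangle].\tag{7}$$
If $\epsilon>0$ and $K\ge m+M^2/\epsilon$, then
$$(m+\epsilon)\|a\|^2-2M\|a\|\|b\|+K\|b\|^2\ge m(\|a\|^2+\|b\|^2).\tag{8}$$
Finally, under any scheme, symmetry and independence give $\mathbb E\psi=0$ and $\mathbb E[\psi u^\top]=I$ for the stacked vectors of all agents. Symmetry also gives $\mathbb E[h(u)\psi]=0$ for even $h$. Hence the estimator is unbiased for quadratic losses.

Below, $n=N-1$ and $e$ is the first coordinate vector of $\mathbb R^d$.

### 7.2 Proof of Theorem 1

**Part 1.** By the Cauchy–Schwarz inequality,
$$\sum_i\|v_i\|\|v_{-i}\|\le\sqrt n\,\|v\|^2.\tag{9}$$
Each $F_i^\delta$ is $m$-monotone in $x_i$ and $L$-Lipschitz in $x_{-i}$, because $F_i$ is. By (9), $F^\delta$ is $(m-L\sqrt n)$-monotone.

For the other bound, compare $F^\delta$ with $\bar F(x)=\mathbb EF(x+\delta w)$, which is $m$-monotone by Lemma 1. Mollifying $F$ preserves $m$ and $L$. We may therefore assume that $F$ is smooth, work at interior points and pass to the limit. After translating and rescaling, it suffices to show, for $\delta=1$, that
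$$\big|\langle v,(DF^\delta(0)-D\bar F(0))v\rangle\big|\le5Ln\,d^{-1/2}\|v\|^2.\tag{10}$$
Put $a_j=\langle u_j,v_j\rangle$ and $w_j=r_ju_j$. By (5), $\mathbb E\|u_{-i}-w_{-i}\|^2\le2n/d^2$.

By (6), the $i$-th diagonal block contributes
$$d\,\mathbb E\big[a_i\langle v_i,F_i(u_i,u_{-i})-F_i(u_i,w_{-i})\rangle\big].$$
This has absolute value at most $L\sqrt{2n/d}\,\|v_i\|^2$.

The rest of row $i$ contributes $\mathbb E\langle\nabla h(u_{-i})-\nabla h(w_{-i}),v_{-i}\rangle$, where $h(x_{-i})=\mathbb E\langle v_i,F_i(w_i,x_{-i})\rangle$ is $L\|v_i\|$-Lipschitz. Let $v_j^\perp=v_j-a_ju_j$. Apply (7) in each $u_j$, once to $h(u_{-i})$ and once to $h(w_{-i})$ with the radii fixed. The contribution becomes
$$(d-1)\,\mathbb E\Big[(h(u_{-i})-h(w_{-i}))\sum_{j\ne i}a_j\Big]+\mathbb E\sum_{j\ne i}\langle\nabla_jh(u_{-i}),a_ju_j\rangle-\mathbb E\sum_{j\ne i}\langle\nabla_jh(w_{-i}),v_j-r_jv_j^\perp\rangle.$$
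The $a_j$ are independent and centered, with $\mathbb Ea_j^2=\|v_j\|^2/d$. Also,
$$\mathbb E\|v_j-r_jv_j^\perp\|^2\le\mathbb Ea_j^2+\mathbb E(1-r_j)^2\|v_j\|^2\le\frac{4\|v_j\|^2}{3d}.$$
By Cauchy–Schwarz, the three terms together have absolute value at most
$$L\|v_i\|\|v_{-i}\|\,\frac{\sqrt{2n}+1+2/\sqrt3}{\sqrt d}.$$
Sum over $i$ and use (9). Since $2\sqrt2+1+2/\sqrt3<5$, we obtain (10).

**Part 2.** We use an interaction that is strong on the spheres, and offset it by curvature that is small on average over the ball. Write $x_j=(s_j,z_j)\in\mathbb R\times\mathbb R^{d-1}$.

**Lemma 3.** *Let $f:(\mathbb R^d)^n\to\mathbb R$ be smooth, bounded, $L$-Lipschitz and symmetric in its $n$ arguments. Suppose that $f$ changes sign when all the $s_j$ do. Let $W:\mathbb R^d\to(0,\infty)$ be bounded, upper semicontinuous, and even in $s$ and in $z$. Assume that*
$$\sum_j\frac{(\partial_{s_j}f)^2}{W(x_j)}\le1\quad\text{everywhere}.\tag{11}$$
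*Then the conclusion of part 2 holds whenever*
$$0<m<\Lambda:=\mathbb E\sum_j\partial_{s_j}f(u_1,\dots,u_n)-\sqrt{N\,\mathbb EW(w)}.$$

*Proof.* Let $\epsilon=(\Lambda-m)/3$ and $\nu=\sqrt{\mathbb EW(w)}$. Put $W_0=\frac{\sqrt N}2(\nu+W/\nu)$, so that $\mathbb EW_0(w)=\sqrt N\nu$.

By upper semicontinuity there is a smooth $W_1\ge W_0+\epsilon$, even in $s$ and in $z$ and constant for $\|x\|\ge2$, with $\mathbb EW_1(w)\le\sqrt N\nu+2\epsilon$. Increase $W_1$ smoothly on $2<|s|<3$, by a fixed even bump in $s$ times a function of $z$, so that $\int_0^3W_1(s,z)\,ds$ does not depend on $z$. Set
$$R(s,z)=\int_0^s(s-s')W_1(s',z)\,ds'.$$
Then $\partial_s^2R=W_1$. The gradient $\nabla_zR$ vanishes for $\|z\|\ge2$ and does not depend on $s$ for $|s|\ge3$. Hence $R$ has a bounded Hessian. On $\mathbb R^{Nd}$ define
$$\mathcal C_i(x)=\frac m2s_i^2+R(x_i)+\frac K2\|z_i\|^2-s_if(x_{-i}).\tag{12}$$
This game has coupling constant $L$. For $a\in\mathbb R^N$, condition (11) and Cauchy–Schwarz give
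$$\sum_ia_i\sum_{j\ne i}\partial_{s_j}f(x_{-i})\,a_j\le\sqrt N\|a\|\Big(\sum_jW(x_j)a_j^2\Big)^{1/2}\le\sum_jW_0(x_j)a_j^2.\tag{13}$$
So the quadratic form of $DF$ is at least $(m+\epsilon)\|a\|^2$ in the $s$ directions. Apart from the term containing $K$, the Jacobian $DF$ is bounded. By (8), the game is $m$-strongly monotone for large $K$.

Take $\delta=1$ and evaluate $F_i^\delta$ at the profile $(se,\dots,se)$. Its $z$ components vanish by symmetry. Its first component is
$$\phi(s)=ms+\mathbb E\,\partial_sR(se+w)-\mathbb Ef(se+u_1,\dots,se+u_n).$$
The function $\phi$ is odd, and $\phi'(0)\le m+2\epsilon-\Lambda<0$. For $s\ge1$ we have $\phi(s)\ge ms-\sup|f|$, which is eventually positive. Thus $\phi$ vanishes at $0$ and at $\pm s_0$ for some $s_0>0$.

For general $\delta$, use the losses $\delta^2\mathcal C_i(x/\delta)$. This leaves $m$, $L$ and $L_1$ unchanged, and keeps $L_0$ and $U$ bounded on $\mathcal X$. The three zeros become $0$ and $\pm\delta s_0(e,\dots,e)$, which lie in $(1-\delta)\mathcal X$ for small $\delta$. □

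We apply Lemma 3 twice.

*Pairwise interactions.* Choose a smooth $h$ supported in $[-1,1]$, with $h(0)=0$, $h'(0)=1$ and $|h'|\le1$. Let $\sigma$ be smooth and odd with $|\sigma|\le1$. For small $\omega>0$ and $x=(s,z)\in\mathbb R^d$, put
$$\theta(x)=\omega\,h\Big(\frac{\|x\|-1}\omega\Big)\,\sigma\Big(\frac s{\|x\|}\Big).$$
Then $\|\nabla\theta\|\le1+C_\sigma\omega$ for a constant $C_\sigma$, and $\partial_s\theta=s\sigma(s)$ on the unit sphere. The functions
$$f=\frac L{(1+C_\sigma\omega)\sqrt n}\sum_j\theta(x_j),\qquad W(x)=L^2\big(\omega+\mathbf 1\{|\|x\|-1|\le\omega\}\big)$$
satisfy the hypotheses of Lemma 3. Let $\omega\to0$, and then let $\sigma$ tend to the sign function. We get
$$\Lambda\to L\sqrt n\;\mathbb E|\langle u,e\rangle|.\tag{14}$$
For $d=1$ the limit is $L\sqrt n$, which proves the exact statement. In general $\mathbb E\langle u,e\rangle^4\le3/d^2$, so Hölder's inequality shows that the limit is at least $L\sqrt{n/(3d)}$.

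*Collective interactions.* Let $\eta=1/48$ and $n_0=64\eta^{-4}$. For $n<n_0$, the limit in (14) is at least $Ln/\sqrt{3n_0d}$, which suffices.

For $n\ge n_0$, put $\omega=\eta/d$ and $\ell=2/\sqrt d$. Choose a smooth $\gamma:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1-\omega]$ and to $0$ on $[1,\infty)$, with $|\gamma'|\le2/\omega$. Define
$$S=\frac1{\sqrt n}\sum_js_j,\qquad q=\frac1n\sum_j\gamma(\|x_j\|),\qquad f=\alpha\ell\tanh(S/\ell)\,e^{-q/\eta},$$
where $\alpha=L/(1+4\eta^{-2}\sqrt{d/n})$. Since $\|\nabla S\|=1$ and $\|\nabla q\|\le2/(\omega\sqrt n)$, the function $f$ is $L$-Lipschitz. Moreover,
$$|\partial_{s_j}f|\le\frac{\alpha e^{-q/\eta}}{\sqrt n}\Big(1+\frac{8\sqrt d\,|s_j|}{\eta^2\sqrt n}\,\mathbf 1\{1-\omega\le\|x_j\|\le1\}\Big),$$
and $8/(\eta^2\sqrt n)\le1$. Take
$$W(x)=\begin{cases}2\alpha^2\eta,&\|x\|<1-\omega,\\ 2\alpha^2\big(1+d\min\{s^2,1\}\big),&\text{otherwise.}\end{cases}$$
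At most $nq$ indices have $\|x_j\|<1-\omega$. The sum in (11) is therefore at most $e^{-2q/\eta}(1+q/\eta)\le1$.

Since $\mathbb P(\|w\|\ge1-\omega)\le d\omega=\eta$, we have $\mathbb EW(w)\le6\alpha^2\eta=\alpha^2/8$. As $N\le2n$, this gives $\sqrt{N\,\mathbb EW(w)}\le\alpha\sqrt n/2$. On the product of the spheres, $q$ and $\nabla q$ vanish and $\mathbb ES^2=1/d$. Hence
$$\mathbb E\sum_j\partial_{s_j}f=\alpha\sqrt n\;\mathbb E\big[1-\tanh^2(S/\ell)\big]\ge\tfrac34\alpha\sqrt n.$$
Thus $\Lambda\ge\alpha\sqrt n/4$, which is at least a universal multiple of $L\min\{\sqrt n,n/\sqrt d\}$. This proves part 2.

**Part 3.** For $d=1$, take $\theta(s)=\omega h((|s|-1)/\omega)\operatorname{sign}s$ with $\omega<1/3$, and repeat it at every dyadic scale:
$$\theta_\infty(s)=\sum_{j\in\mathbb Z}2^{-j}\theta(2^js).$$
The summands have disjoint supports, with union $E$. So $\theta_\infty$ is 1-Lipschitz, $\theta_\infty'(\pm1)=1$ and $|\theta_\infty(s)|\le2\omega|s|$.

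Let $f=Ln^{-1/2}\sum_j\theta_\infty(s_j)$ and $W=L^2(\omega+\mathbf 1_E)$, so that $\mathbb EW(w)\le4L^2\omega$. Use (12) with $R''=W_0$ and $R(0)=R'(0)=0$, where $W_0$ is defined as in Lemma 3. The map $F$ is Lipschitz and (13) holds almost everywhere, so the game is $m$-strongly monotone.

For small $\omega$ we have $\phi'(0)\le m+2L\sqrt{N\omega}-L\sqrt n<0$, while $\phi(s)\ge ms-2\omega L\sqrt n(s+1)>0$ for large $s$. So $\phi$ again has three zeros. Finally, $\mathcal C_i(2x)=4\mathcal C_i(x)$, so rescaling by $\delta=2^{-j}$ returns the same game. □

### 7.3 Proof of Theorem 2

Write $\Delta=\alpha+\beta$, with $\alpha=\delta\sqrt{N\kappa}$ and $\beta=\sqrt N\kappa\delta/(d+1)$. The map $\tilde F(x)=\mathbb EF(x+\delta u)$ is $m$-monotone by Lemma 1. The blocks $F_i^\delta$ and $\tilde F_i$ differ only in the perturbation of agent $i$. By (5), $\|F_i^\delta-\tilde F_i\|\le L_1\delta/(d+1)$, so $\|F^\delta-\tilde F\|\le m\beta$.

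**Part 1.** For $x,x'\in\mathcal A^\delta$, the equilibrium conditions give
$$0\ge\langle F^\delta(x)-F^\delta(x'),x-x'\rangle\ge m\|x-x'\|^2-2m\beta\|x-x'\|.$$
So the diameter is at most $2\beta$.

Now take any $x\in(1-\delta)\mathcal X$, and put $\hat x=x+\delta u$ and $\rho=\|x-\bar x\|$. We have $\mathbb E\langle F(\bar x),\hat x-\bar x\rangle=\langle F(\bar x),x-\bar x\rangle\ge0$. Monotonicity and independence then give
$$m\rho^2\le\mathbb E\langle F(\hat x),\hat x-\bar x\rangle=\langle\tilde F(x),x-\bar x\rangle+\delta\sum_i\mathbb E\langle F_i(\hat x)-F_i(x_i,\hat x_{-i}),u_i\rangle.$$
The last term is at most $NL_1\delta^2=m\alpha^2$. Therefore
$$\langle F^\delta(x),x-\bar x\rangle\ge m(\rho^2-\beta\rho-\alpha^2)\ge m\big(\tfrac34\rho^2-\Delta^2\big).\tag{15}$$
For $x\in\mathcal A^\delta$ the left side is nonpositive, and the first inequality yields $\rho\le\alpha+\beta$.

**Part 2.** Let $D_t=\mathbb E\|x_t-\bar x\|^2$ and $G=Nd^2U^2/(m\delta)^2$. The projection is nonexpansive, so (15) gives
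$$D_{t+1}\le\Big(1-\frac3{2t}\Big)D_t+\frac{2\Delta^2}t+\frac G{t^2}.$$
The case $t=1$ gives $D_2\le2\Delta^2+G$. If $t\ge2$ and $D_t\le2\Delta^2+2G/t$, then
$$D_{t+1}\le2\Delta^2+\frac{2G(t-1)}{t^2}\le2\Delta^2+\frac{2G}{t+1}.$$

**Part 3.** Consider two agents. Let $v=(2e,e)/\sqrt5$, and let $\Pi$ be the projection onto $v^\perp$. The odd function
$$p_0(x)=\langle e,x_1-2x_2\rangle\,\|x_1-2x_2\|^2$$
satisfies $p_0(x)=p_0(\Pi x)$. Write $\mathbb E[p_0(u)\psi]=bv+v'$, with $v'\perp v$ and $\psi=du$. By (2), $\|v'\|$ is bounded by a universal constant.

To compute $b$, note that the derivative of $\langle e,Y\rangle\|Y\|^2$ along $e$ is $\|Y\|^2+2\langle e,Y\rangle^2$. If $Y$ is centered with covariance $\sigma^2I$, this has mean $(d+2)\sigma^2$. In (2), the two agents see $Y=w_1-2u_2$ and $Y=u_1-2w_2$ respectively. Hence
$$b=\frac{2(d+2)}{\sqrt5}\Big[\Big(\frac1{d+2}+\frac4d\Big)-\Big(\frac1d+\frac4{d+2}\Big)\Big]=\frac{12}{\sqrt5\,d}.$$
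On $v^\perp$, let $p$ be $(p_0-\langle v',\cdot\rangle)/b$ times a fixed smooth radial cutoff equal to $1$ on the ball of radius $2$. Then $p$ is odd and $\mathbb E[p(\Pi u)\psi]=v$. Also $\|\nabla p\|,\|\nabla^2p\|\le C_0d$ for a universal $C_0$.

For $x=\tau v+y$ with $y\perp v$, give both agents the loss
$$P(x)=m\tau^2+\frac{2C_0md}\delta\|y\|^2-2m\delta\,\tau\,p(y/\delta).$$
On the product of two unit balls $|\tau|\le\sqrt2$. There $\partial_\tau^2P=2m$, $\|\nabla_y\partial_\tau P\|\le2C_0md$ and $\nabla_y^2P\succeq(C_0md/\delta)I$. For small $\delta$, the function $P$ is therefore $m$-strongly convex by (8), and $\kappa\le8C_0d/\delta$. By symmetry,
$$F^\delta(\tau v)=2m\tau v-2m\,\mathbb E\big[(\tau+\delta\langle v,u\rangle)\,p(\Pi u)\,\psi\big]=0.$$
So every $\tau v$ with $|\tau|\le1/2$ is a smoothed equilibrium.

Take $\lfloor N/2\rfloor$ independent copies of this game, and give any remaining agent the loss $\frac m2\|x_i\|^2$. The diameter of $\mathcal A^\delta$ is at least $\sqrt{N/3}$, while the bound in part 1 is at most $16C_0\sqrt N$. □

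### 7.4 Proof of Theorem 3

We first find a function whose mean estimated gradient points in a direction along which the function is constant. The argument resembles Maxwell's characterization of the Gaussian law, in which independence is combined with rotational symmetry.

**Lemma 4.** *Suppose that two agents use a scheme that is not a score scheme, and let $u,\psi\in\mathbb R^{2d}$ be their stacked vectors. There are a unit vector $v\in\mathbb R^{2d}$ and a smooth, odd, compactly supported function $p$ on $v^\perp$ such that $\mathbb E[p(\Pi u)\psi]=v$, where $\Pi$ projects onto $v^\perp$.*

*Proof.* Let $\varphi(\xi)=\mathbb E\cos\langle\xi,u_1\rangle$ and $\chi(\xi)=\mathbb E[\psi_1\sin\langle\xi,u_1\rangle]$. Identity (3) holds for cosines by symmetry. A compactly supported distribution is determined by its Fourier transform, so (3) must fail for some sine. That is, $\chi(\xi)\ne\varphi(\xi)\xi$ for some $\xi$.

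For $\zeta=(\xi,se)$ with $s\ne0$, independence and symmetry give
$$\mathbb E[\psi\sin\langle\zeta,u\rangle]=\big(\chi(\xi)\varphi(se),\ \varphi(\xi)\chi(se)\big).$$
Suppose that this equals $c_s\zeta$, for some scalar $c_s$, for every $s\ne0$. The second block gives
$$c_s=\varphi(\xi)\,\langle e,\chi(se)\rangle/s\to\varphi(\xi)\quad\text{as }s\to0.$$
The first block then gives $\chi(\xi)=\varphi(\xi)\xi$, a contradiction.

So for some $s$ the expectation equals $c_s\zeta+bv$, with $b\ne0$ and $v$ a unit vector orthogonal to $\zeta$. Take $p(y)=(\sin\langle\zeta,y\rangle-c_s\langle\zeta,y\rangle)/b$, multiplied by a smooth radial cutoff equal to $1$ on the ball of radius $2$. □

Form $k$ disjoint pairs of agents. Let $v_j\in\mathbb R^{Nd}$ be the copy of $v$ in pair $j$, and set $Q\tau=\sum_j\tau_jv_j$. From now on $\Pi$ projects onto $(\operatorname{ran}Q)^\perp$. For $y$ in that subspace, let $p_j(y)$ be $p$ applied to the block of pair $j$. By independence, $\mathbb E[p_j(\Pi u)\psi]=v_j$.

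For $x=Q\tau+y$, we look for a loss of the form
$$P(x)=m\|\tau\|^2+\frac A{2\delta}\|y\|^2+H(x),\qquad H(x)=\delta\sum_ja_j(\tau)\,p_j(y/\delta)+\langle b(\tau),y\rangle.$$
Here $a:\mathbb R^k\to\mathbb R^k$ and $b:\mathbb R^k\to(\operatorname{ran}Q)^\perp$ are polynomial maps of degree at most $D=\max\{1,\deg V\}$. The estimator is unbiased for the quadratic part, so
$$F^\delta(x)=2mQ\tau+\frac A\delta y+G(x),\qquad G(x)=\frac1\delta\,\mathbb E[H(x+\delta u)\psi].$$

*Prescribing the dynamics.* On the subspace $y=0$,
$$G(Q\tau)=\mathbb E\Big[\Big(\sum_ja_j(\tau+\delta Q^\top u)\,p_j(\Pi u)+\langle b(\tau+\delta Q^\top u),\Pi u\rangle\Big)\psi\Big]=:T_\delta(a,b)(\tau).$$
The operator $T_\delta$ is linear, depends continuously on $\delta\ge0$, and takes values in the polynomial maps $\mathbb R^k\to\mathbb R^{Nd}$ of degree at most $D$. At $\delta=0$ it is the bijection $(a,b)\mapsto Qa+b$. These spaces are finite-dimensional, so for small $\delta$ we can solve
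$$T_\delta(a,b)(\tau)=-Q\big(V(\tau)+2m\tau\big).$$
This is the first claim in (4). The solution does not depend on $A$. As $\delta\to0$, the coefficients of $a$ stay bounded and those of $b$ tend to zero.

By symmetry, $T_\delta$ maps odd polynomials to odd polynomials. If $V$ is odd, we solve within that subspace, and then $P$ is even.

*Convexity.* There is a constant $M$, independent of $A$ and of small $\delta$, such that
$$\|\nabla_yH\|\le M,\qquad\|\nabla_\tau\nabla_yH\|\le M,\qquad\|\nabla_y^2H\|\le M/\delta$$
for all $y$ and all $\tau\in Q^\top\mathcal X$. Moreover, $\nabla_\tau^2H\to0$ uniformly on $\mathcal X$. Take $A=1+M+M\,\mathbb E\|\psi\|$. For small $\delta$, on $\mathcal X$ we have $\nabla_\tau^2P\succeq\frac32mI$ and $\nabla_y^2P\succeq I/\delta$. By (8), $\nabla^2P\succeq mI$. The same bounds give $\nabla^2P\preceq(C/\delta)I$.

*Contraction.* For $x\in(1-\delta)\mathcal X$, the bound on $\nabla_yH$ gives
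$$\|G(x)-G(Q\tau)\|\le M\,\mathbb E\|\psi\|\,\|y\|/\delta.$$
Since $G(Q\tau)\in\operatorname{ran}Q$, it follows that
$$\langle F^\delta(x),y\rangle\ge\big(A-M\,\mathbb E\|\psi\|\big)\|y\|^2/\delta\ge\|y\|^2/\delta.\qquad\square$$

### 7.5 Proof of Corollary 2

We use two results on recursions $x_{t+1}=x_t+\frac1{mt}(h(x_t)+\xi_t)$, where $h$ is smooth and compactly supported and the $\xi_t$ are bounded martingale differences.

- Almost surely, if the iterates are bounded, their limit set is compact and invariant under the flow of $h$ (Benaïm, 1999, Propositions 4.1 and 4.2 and Theorem 5.7).
- Suppose that $h(0)=0$ and that $Dh(0)$ has an eigenvalue with positive real part. Suppose also that, for $x_t$ near $0$, the conditional mean of $\langle\xi_t,\theta\rangle_+$ is at least a positive constant for every unit vector $\theta$. Then $\mathbb P(x_t\to0)=0$ (Pemantle, 1990, Theorem 1).

Spherical exploration has bounded $\psi$, so it is not a score scheme. Apply Theorem 3 with $k=2$ and
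$$V(\tau)=\big(\tfrac1{16}-\|\tau\|^2\big)\tau+(-\tau_2,\tau_1).$$
The function $P$ is even and strongly convex, so $x^*=0$. By (4), this is the only zero of $F^\delta$. Add a constant so that $P\ge1$ on $\mathcal X$, which does not change $F^\delta$.

Consider the event $\limsup_t\|x_t\|<1/4$. The steps tend to zero, so on this event the projection is eventually inactive. From some time on, the iterates agree with the unprojected recursion started at that time, with $P$ smoothly cut off outside $\mathcal X$. There are countably many possible starting times, so both results apply.

The limit set is then a compact invariant subset of the open ball of radius $1/4$. By (4), $\|y\|$ grows exponentially in backward time unless $y=0$, so the limit set lies in $\operatorname{ran}Q$. Every nonzero orbit of $V$ approaches the circle of radius $1/4$. Hence the limit set is $\{0\}$, that is, $x_t\to0$.

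By (4), $-DF^\delta(0)$ has the eigenvalues $\frac1{16}\pm\mathrm i$. At $x=0$, the estimator $g$ has mean zero and
$$\mathbb E|\langle g,\theta\rangle|\ge\frac d\delta\,\mathbb E|\langle u,\theta\rangle|>0$$
for every unit vector $\theta$. By continuity and compactness, the noise condition holds near $0$. Therefore $x_t\to0$ has probability zero, and so does the event $\limsup_t\|x_t\|<1/4$. □
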